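# The Minimal Co-Separable Core of a Random Nonnegative Matrix of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-separable factorization writes a nonnegative matrix as $M=P_1SP_2$, where the core $S$ is a submatrix of $M$. Pan and Ng showed that the smallest core is $1\times1$ in rank one and $2\times 2$ in rank two, and that it need not be square in general. We ask how large, and how far from square, it typically is in higher rank. Fix $d\ge3$, let $m\le n$, and let $M$ be the product of Gaussian $m\times d$ and $d\times n$ matrices, conditioned to be nonnegative. We prove that with high probability both sides of the smallest core have order $R=m^{1-2/d}$, however large $n$ is. We also prove that the nonnegative rank of $M$ lies between $c\sqrt{R/\log m}$ and $C\sqrt R$ with high probability. The proofs rest on a stability estimate for the spherical Blaschke–Santaló inequality that detects the number of vertices of a polytope.

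## 1 Introduction

Nonnegative matrix factorization (NMF) writes $M\in\mathbb R^{m\times n}_+$ as a product $WH$ of nonnegative matrices. The least possible inner dimension is the nonnegative rank $\operatorname{rank}_+M$, which is NP-hard to compute [19]. The problem becomes tractable if the columns of $W$ are taken from $M$. Pan and Ng [14] introduced a version that selects rows and columns together.

**Definition 1** ([14]). A matrix $M\ge0$ is *co-$(s_1,s_2)$-separable* if
$$M=P_1\,M(\mathcal K_1,\mathcal K_2)\,P_2$$
for index sets $\mathcal K_1,\mathcal K_2$ of sizes $s_1,s_2$ and matrices $P_1,P_2\ge0$ with $P_1(\mathcal K_1,:)=I$ and $P_2(:,\mathcal K_2)=I$. The submatrix $M(\mathcal K_1,\mathcal K_2)$ is the *core*.

By [14, Property 3], this says that the selected rows generate the cone of all rows, and likewise for columns. The minimal core therefore has size $r_1\times r_2$, where $r_1$ and $r_2$ count the extreme rays of the two cones. It can be found by linear programming.

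In ranks one and two, $r_1=r_2=\operatorname{rank}M$ [14, Properties 5 and 6]. In rank three, every pair $r_1,r_2\ge3$ occurs: evaluate the inequalities of a large $r_2$-gon at the vertices of a small $r_1$-gon inside it. So the rank alone does not tell us how much the model compresses. We ask what happens for a random matrix about which only low rank and nonnegativity are assumed.

**Definition 2.** Fix $d\ge3$ and let $d\le m\le n$. Let $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and put $M=UV^T$. We write $\mathbb P_+=\mathbb P(\,\cdot\mid M\ge0)$.

Put $R=m^{1-2/d}$. Our main results, Properties 5 and 12, state that
$$cR\le r_1,r_2\le CR,\qquad c\sqrt{R/\log m}\le\operatorname{rank}_+M\le C\sqrt R$$
with $\mathbb P_+$-probability tending to one as $m\to\infty$, uniformly in $n\ge m$. The constants depend only on $d$.

Thus the minimal core is square up to a constant factor, even for a very rectangular matrix, and it uses a vanishing fraction of the rows and columns. Up to a logarithm, its side is the square of the inner dimension of an optimal NMF.

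### 1.1 Related Problems

Co-separability has been extended to tensors [5], and identifiability of nonnegative tri-factorizations is studied in [16]. These works assume that a structured factorization exists. We know of no earlier estimate of the minimal core or the nonnegative rank under $\mathbb P_+$.

A nonnegative matrix of rank $d$ corresponds to two nested polytopes in dimension $d-1$; see [9]. For $m$ independent uniform points in a *fixed* convex body of that dimension, the expected number of vertices has order $(\log m)^{d-2}$ if the body is a polytope, and $m^{1-2/d}$ if it is a ball [3]. The first rate applies, for instance, when $U$ and $V$ have independent exponential entries. Under $\mathbb P_+$, each family of points is confined by a polyhedral cone determined by the other. The classical results then give neither a polynomial lower bound nor a bound on $r_2$ independent of $n$. Related phenomena are the bounded expected number of vertices of random polytopes in a halfsphere [2] and the roundness of large cells in hyperplane tessellations [10, 11].

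The closest result on nonnegative rank is due to Kwan, Sauermann and Zhao [12]. They prove that the slack matrix of a random polytope in a ball has nonnegative rank of the order of the square root of the number of vertices. We use their factorization, which builds on an idea of Shitov [18]. To apply it, we must prove that the conditioned configuration is round to within $O(m^{-1/d})$. Their lower bound counts the parameters of a generic polytope, following [7, 13]. That argument does not apply here, because $M$ is strictly positive and any body between the two nested polytopes may be used. We combine a discretization, in the spirit of Rothvoß [15], with a second-order estimate of $\mathbb P(M\ge0)$.

The spherical Blaschke–Santaló inequality is due to Gao, Hug and Schneider [8], and Hug and Reichenbacher [10] proved an $L^2$ stability version. We follow their reduction to the Euclidean inequality. We need constants that are uniform in $m/n$, and an additional term that detects vertices.

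### 1.2 The Outline

In Section 2, we study the cones that certify nonnegativity and prove the stability estimate. In Section 3, we estimate $\mathbb P(M\ge0)$ and determine the size of the core. In Section 4, we bound the nonnegative rank.

Throughout,
$$k=d-1,\qquad q=d-2,\qquad \delta=m^{-1/d},\qquad\text{so that}\quad R=m\delta^2=\delta^{-q}.$$
Positive constants $c,C$ depend only on $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We assume that $m$ is large in terms of $d$.

The ball of radius $t$ about $0$ in $\mathbb R^k$ is $B_t$. For $L\subset\mathbb R^k$, put $L^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in L\}$. For a convex body $L$ with $0$ in its interior, $h_L$ and $\rho_L$ are its support and radial functions on the sphere $\mathbb S^q$. Thus $\rho_L\le h_L$ and $\rho_{L^\circ}=1/h_L$. An integral with no indicated measure is an average over $\mathbb S^q$.

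We use the following standard facts.

* **(F1)** If a convex body $L\subset\mathbb R^k$ has centroid $0$, then $\int\rho_L^k\cdot\int\rho_{L^\circ}^k\le1$ (Blaschke–Santaló; see [17]).
* **(F2)** For $0<\varepsilon\le1$, the nonempty compact convex subsets of $B_1$ can be divided into at most $\exp(C\varepsilon^{-q/2})$ classes of Hausdorff diameter at most $\varepsilon$ [4].
* **(F3)** If two closed convex cones other than $\{0\}$ and $\mathbb R^d$ have angular Hausdorff distance at most $\varepsilon\le1$, then so do their duals [20].
* **(F4)** Suppose two compact convex sets, Euclidean or spherical, have Hausdorff distance at most $\varepsilon\le 1$. Then their symmetric difference and both boundaries lie within $\varepsilon$ of either boundary. For a convex subset of $B_1$, the $\varepsilon$-neighborhood of the boundary has volume at most $C\varepsilon$.

## 2 Properties of Witness Cones

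Positive scaling of rows and columns changes neither $r_1,r_2$ nor the nonnegative rank. We therefore normalize the rows $u_i$ of $U$ and $v_j$ of $V$. Under $\mathbb P$ they are independent, with the uniform law $\mu$ on $\mathbb S^k$. Almost surely $U$ and $V$ have rank $d$. On $\{M\ge0\}$, the numbers $r_1$ and $r_2$ then count the extreme rays of $\operatorname{cone}(u_i)$ and $\operatorname{cone}(v_j)$. We identify a cone with its intersection with $\mathbb S^k$.

**Definition 3.** A closed convex cone $K$ is a *witness* if it contains every $u_i$, and its dual $K^*=\{v:\langle u,v\rangle\ge0\text{ for all }u\in K\}$ contains every $v_j$.

A witness exists exactly when $M\ge0$. A fixed cone $K$ is a witness with probability $e^{\Phi(K)}$, where
$$\Phi(K)=m\log\mu(K)+n\log\mu(K^*).$$

### 2.1 Circular Cones and Charts

A cap of angular radius $\arctan t$ has measure
$$F(t)=\kappa\int_0^t w^{k-1}(1+w^2)^{-d/2}\,dw,$$
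where $\kappa$ is chosen so that $F(\infty)=1/2$. Its dual has measure $F(1/t)$. Write $t=e^s$ and $\psi(s)=\log F(e^s)$. The value of $\Phi$ on this cap is $\varphi(s)=m\psi(s)+n\psi(-s)$.

We have
$$\frac1{\psi'(s)}=\int_0^1w^{k-1}\Big(\frac{1+t^2}{1+w^2t^2}\Big)^{d/2}dw,\qquad \psi''=\psi'\Big(k-\frac{d\,t^2}{1+t^2}-\psi'\Big).$$
The first formula shows that $\psi''<0$ and $\psi'(-\infty)=k$. As $s\to\infty$, we have $\psi'(s)\sim2\kappa e^{-s}$, and the second formula gives $\psi''\sim-\psi'$. Hence $\psi'(s)\asymp-\psi''(s)\asymp e^{-s}$ for $s\ge-1$.

Since $\varphi'(0)\le0<\varphi'(-\infty)$, the function $\varphi$ has a unique maximum $\Phi_*=\varphi(\log\tau)$, with $0<\tau\le1$. There,
$$\lambda:=m\psi'(\log\tau)=n\psi'(-\log\tau).$$
The first expression has order $m$ and the second has order $n\tau$. It follows that $-\varphi''\ge cm$ within distance one of $\log\tau$. Therefore
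$$\lambda\asymp m\asymp n\tau,\qquad \Phi_*-\varphi(\log\tau+s)\ge cm\min(1,s^2).\tag{1}$$
Also $F(\tau)\asymp\tau^k$ and $F(1/\tau)\ge\frac12e^{-C\tau}$, so
$$e^{\Phi_*}\ge(c\tau^k)^m\,2^{-n}.\tag{2}$$

For a unit vector $\xi$, identify $\xi^\perp$ with $\mathbb R^k$. The *chart with axis $\xi$* gives $u$ the coordinate $x$, and $v$ the coordinate $y$, if they are positive multiples of $\xi+\tau x$ and $\tau\xi-y$, respectively. Then $\langle u,v\rangle$ is a positive multiple of $1-\langle x,y\rangle$. If all $u_i,v_j$ have coordinates $x_i,y_j$, then $M$ is a positive diagonal scaling of the matrix $(1-\langle x_i,y_j\rangle)$.

Let $\nu_1$ be the image of $m\mu/F(\tau)$ under $u\mapsto x$, and let $\nu_2$ be the image of $n\mu/F(1/\tau)$ under $v\mapsto y$. Their densities are proportional to $(1+\tau^2|x|^2)^{-d/2}$ and $(\tau^2+|y|^2)^{-d/2}$. Put $f_a(t)=\nu_a(B_t)$ for $a=1,2$. These formulas and (1) give the following.

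* **(C1)** $f_1(1)=m$, $f_2(1)=n$, and $f_1'(1)=f_2'(1)=\lambda$.
* **(C2)** On $[1/3,3]$ we have $f_a'\asymp m$ and $|f_a''|\le Cm$. Both densities have order $m$ on $B_3\setminus B_{1/3}$.
* **(C3)** Both densities decrease with the radius. Hence $\nu_a(tE)\le t^k\nu_a(E)$ for $t\ge1$, and $z\mapsto f_a(z^{1/k})$ is concave. For $a=2$, its second derivative is at most $-cm$ on $[3^{-k},3^k]$.

Define the *deficit* $\Delta(K)=\Phi_*-\Phi(K)$. Suppose that $K$ has $x$-coordinates $L$, a convex body with $0$ in its interior. Then $K^*$ has $y$-coordinates $L^\circ$, and
$$\Delta(K)=-m\log\frac{\nu_1(L)}m-n\log\frac{\nu_2(L^\circ)}n,\qquad \nu_a(L)=\int f_a(\rho_L).\tag{3}$$

### 2.2 Stability

We measure the roughness of $L$ by $G(L)=\int(h_L-\rho_L)$.

**Property 1** (Roughness). *Let $L$ be a convex body with $B_{1/2}\subset L\subset B_2$. Then $\int|\nabla h_L|^2\le CG(L)$, where $\nabla$ is the spherical gradient. If $L$ is a polytope with $s$ vertices, or with $s$ facets, then $G(L)\ge cs^{-2/q}$.*

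*Proof.* The projection of $L$ onto a two-dimensional subspace has area $\frac12\int_0^{2\pi}(h_L^2-(h_L')^2)\,d\theta$. It contains the section by that subspace, whose area is $\frac12\int_0^{2\pi}\rho_L^2\,d\theta$. Averaging over subspaces gives
$$\frac1q\int|\nabla h_L|^2\le\int(h_L^2-\rho_L^2)\le4G(L).$$

Suppose that $L$ has $s$ vertices. For almost every $\omega$, the gradient $\nabla h_L(\omega)$ is the component orthogonal to $\omega$ of the vertex $x$ that maximizes $\langle x,\omega\rangle$. Since $\langle x,\omega\rangle\ge1/2$, its length is at least $c\,|\omega-x/|x||$. At least half of $\mathbb S^q$ is at distance $cs^{-1/q}$ or more from all vertex directions. This proves the bound for vertices.

For facets, apply that bound to $L^\circ$ and use $G(L^\circ)=\int(1/\rho_L-1/h_L)\le4G(L)$. ∎

**Property 2** (Stability). *Every closed convex cone $K$ has $\Delta(K)\ge0$. There is a constant $c_0>0$ such that, if $\Delta(K)\le c_0m$, then in some chart $K$ has $x$-coordinates $L$ with*
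$$B_{3/4}\subset L\subset B_{4/3},\qquad \int(h_L-1)^2+G(L)\le C\,\Delta(K)/m.$$

*Proof.* Write $\Delta=\Delta(K)$. We may assume that $K$ and $K^*$ have nonempty interiors, since otherwise $\Delta=\infty$.

The function $\xi\mapsto\int_{K^*}e^{-\langle\xi,v\rangle}dv$, with the integral taken over the solid cone, is smooth inside $K$ and tends to infinity at $\partial K$. Let $\xi$ minimize it among unit vectors. Then $\int_{K^*}v\,e^{-\langle\xi,v\rangle}dv$ is a positive multiple of $\xi$. So $\xi$ is interior to both cones, and in its chart $L^\circ$ has centroid $0$.

Define $s$ by $s^k=\int\rho_{L^\circ}^k$. By (F1), $\int\rho_L^k\le s^{-k}$. Jensen's inequality and (C3) give
$$\nu_1(L)\le f_1(1/s),\qquad J:=f_2(s)-\nu_2(L^\circ)\ge0.$$
Since $f_2\le Cn$, (3) and (1) yield
$$\Delta\ge\Phi_*-\varphi(\log(\tau/s))+\frac{nJ}{f_2(s)}\ge cm\min(1,\log^2s)+cJ\ge0.$$

If $\Delta\le c_0m$ and $c_0$ is small, then $s\in[1/2,2]$ and $(s-1)^2\le C\Delta/m$. The strong concavity in (C3) gives $J\ge cm\int\min(1,(\rho_{L^\circ}-s)^2)$. Hence
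$$\int\min\big(1,(1/h_L-1)^2\big)\le C\Delta/m.$$
Support functions that converge to $1$ in measure converge uniformly. Indeed, every subsequence has a further subsequence that converges on a dense set, and convex functions converging on a dense set converge locally uniformly. So for small $c_0$ the stated inclusions hold, and then $\int(h_L-1)^2\le C\Delta/m$.

Finally, (3) and $\log z\le z-1$ give
$$-\Delta\le\int\big[f_1(\rho_L)-f_1(h_L)\big]+\int\big[f_1(h_L)+f_2(1/h_L)-m-n\big].$$
By (C2), the first integral is at most $-cmG(L)$. By (C1), the function $f_1(t)+f_2(1/t)-m-n$ and its derivative vanish at $t=1$. So the second integral is at most $Cm\int(h_L-1)^2\le C\Delta$. Thus $G(L)\le C\Delta/m$. ∎

## 3 The Size of the Minimal Core

We first show that nonnegativity is much more likely than the event that any one fixed cone is a witness.

**Property 3** (Probability of Nonnegativity). $\ \mathbb P(M\ge0)\ge\tau^{-k}e^{\Phi_*+cR}$.

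*Proof.* Fix a chart. Choose $N\asymp R$ points $\omega_l\in\mathbb S^q$ at mutual distances greater than $2\delta$. The sets
$$E_l=\{x:\ 1<|x|\le1+\delta^2,\ |x/|x|-\omega_l|\le\delta\}$$
are disjoint, and $\nu_1(E_l)\ge cm\delta^{q+2}=c$. Let $E_l'$ consist of the $y\in B_1$ with $\langle x,y\rangle>1$ for some $x\in E_l$. Such a $y$ has $|y|\ge1-\delta^2$ and direction within $3\delta$ of $\omega_l$. Hence $\nu_2(E_l')\le C$.

For $I\subset\{1,\dots,N\}$, consider the event that

* each $E_l$ with $l\in I$ contains exactly one $x_i$;
* all other $x_i$ lie in $B_1$;
* all $y_j$ lie in $B_1\setminus\bigcup_{l\in I}E_l'$.

These events are disjoint, and each implies $M\ge0$. Since $N=o(m)$, the event for $I$ has probability at least
$$e^{\Phi_*}(m/2)^{|I|}(c/m)^{|I|}(1-C|I|/n)^n\ge e^{\Phi_*}c_1^{|I|}$$
for a constant $c_1>0$. The sum over $I$ is at least $e^{\Phi_*}(1+c_1)^N$.

In all these events, the $u_i$ lie in the cap of radius $\arctan 2\tau$ about the axis. There are at least $c\tau^{-k}$ disjoint such caps. Summing over them proves the claim. ∎

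Let $b(K)$ be the number of $u_i$ on $\partial K$ plus the number of $v_j$ on $\partial K^*$.

**Property 4** (Witnesses Are Nearly Optimal). *For $t\ge0$,*
$$\mathbb P\big(\text{some witness }K\text{ has }\Delta(K)+b(K)\ge t\big)\le\tau^{-k}e^{\Phi_*+CR}\,(e^{-t}+e^{-m}).$$

*Proof.* **Step 1: wide witnesses.** Let $\tau\le\theta<\pi$, and suppose that a witness has angular diameter in $(\theta,2\theta]$. Take a maximal $c_2\theta$-separated subset of $\mathbb S^k$, where $c_2$ is a small constant. Approximate a diametral pair of the witness by points $z,z'$ of this set. Their distance lies in $[\theta/2,3\theta]$, and there are at most $C\theta^{-k}$ such pairs.

All $u_i$ lie within $3\theta$ of $z$. All $v_j$ lie in the set where $\langle v,z\rangle\ge-c_2\theta$ and $\langle v,z'\rangle\ge-c_2\theta$. This set has measure at most
$$\tfrac12-\tfrac{\theta}{4\pi}+Cc_2\theta\le\tfrac12e^{-c\theta}.$$
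By (1) and (2), the probability of such a witness is at most
$$C\theta^{-k}(C\theta^k)^m2^{-n}e^{-cn\theta}\le\tau^{-k}e^{\Phi_*}\big(C(\theta/\tau)^ke^{-c\theta/\tau}\big)^m.$$
Sum over $\theta=A\tau,2A\tau,4A\tau,\dots$, where $A$ is a large constant. The probability of a witness with diameter greater than $A\tau$ is then at most $\tau^{-k}e^{\Phi_*-m}$.

**Step 2: classes of narrow cones.** Cover $\mathbb S^k$ by the caps of radius $\tau/2$ about a maximal $\tau/2$-separated set. A cone of diameter at most $A\tau$ meets a bounded number of these caps, and there are at most $C\tau^{-k}$ possibilities for which ones. After central projection and dilation by $1/\tau$, each intersection is a convex subset of $B_1$.

Apply (F2) with accuracy $\delta^2$ to each intersection. This divides the possible witnesses of diameter at most $A\tau$ into at most $\tau^{-k}e^{CR}$ classes of Hausdorff diameter at most $\tau\delta^2$.

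**Step 3: one class.** Fix a class and a member $K_0$. Let $E$ and $E'$ be the $\tau\delta^2$-neighborhoods of $\partial K_0$ and $\partial K_0^*$. The volume bound in (F4), applied after central projection on boundedly many caps, gives
$$\mu(E)\le C\tau^k\delta^2,\qquad \mu(E')\le C\tau\delta^2.$$
By (F3) and (F4), every $K$ in the class agrees with $K_0$ outside $E$ and has $\partial K\subset E$. The same holds for the duals and $E'$.

Let $b_0$ count the $u_i\in E$ and the $v_j\in E'$. Let $\mathcal W$ be the event that all $u_i\in K_0\cup E$ and all $v_j\in K_0^*\cup E'$. If some $K$ in the class is a witness, then $\mathcal W$ holds and $b(K)\le b_0$. By independence,
$$\mathbb E[e^{b_0}\mathbf 1_{\mathcal W}]\le\alpha^m\beta^n,\qquad \alpha=\mu(K_0)+3\mu(E),\quad\beta=\mu(K_0^*)+3\mu(E').$$

We always have $\alpha\le C\tau^k$ and $\beta\le\frac12+C\tau\delta^2$. So if $\alpha\le c_3\tau^k$ or $\beta\le c_3$, for a small constant $c_3$, then (2) gives $\mathbb P(\mathcal W)\le e^{\Phi_*-m}$.

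Otherwise, every $K$ in the class satisfies $\mu(K)\ge\alpha(1-C\delta^2)$ and $\mu(K^*)\ge\beta(1-C\tau\delta^2)$. Hence $e^{\Phi(K)}\ge\alpha^m\beta^ne^{-CR}$. A witness with $\Delta(K)+b(K)\ge t$ then forces
$$e^{b_0}\mathbf 1_{\mathcal W}\ge\alpha^m\beta^ne^{t-\Phi_*-CR}.$$
By Markov's inequality, this has probability at most $e^{\Phi_*+CR-t}$. Summing over the classes completes the proof. ∎

We can now answer the question about the core.

**Property 5** (Size of the Minimal Core). *With $\mathbb P_+$-probability at least $1-e^{-R}$,*
$$c\,m^{1-2/d}\le r_1,r_2\le C\,m^{1-2/d}.$$

*Proof.* Take $t$ to be a large multiple of $R$ in Property 4, and divide by the bound in Property 3. With the stated probability,
$$\Delta(K)+b(K)\le CR\quad\text{for every witness }K.\tag{4}$$
Both $K_1=\operatorname{cone}(u_i)$ and $K_2=\operatorname{cone}(v_j)^*$ are witnesses. Hence $r_a\le b(K_a)\le CR$ for $a=1,2$.

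By Property 2, each $K_a$ is represented in some chart by a polytope $L_a$ with $B_{3/4}\subset L_a\subset B_{4/3}$ and $G(L_a)\le CR/m=C\delta^2$. The polytope $L_1$ has $r_1$ vertices, and $L_2$ has $r_2$ facets. Property 1 gives $cr_a^{-2/q}\le C\delta^2$, that is, $r_a\ge c\delta^{-q}=cR$. ∎

**Remark 1.** Property 3, together with Property 4 at $t=0$, gives $\mathbb P(M\ge0)=\tau^{-k}\exp(\Phi_*+\Theta(R))$.

**Example 1.** Let $d=3$. Both sides of the minimal core have order $m^{1/3}$, whether $n=m$ or $n=2^m$. If $n=m$, then $\tau=1$ and
$$\mathbb P(M\ge0)=\Big(\frac{2-\sqrt2}4\Big)^{2m}e^{\Theta(m^{1/3})}.$$

## 4 The Relationship with the Nonnegative Rank

Let $\Xi$ be a maximal $\tau/m$-separated subset of $\mathbb S^k$. For $\xi\in\Xi$ and $0<\eta\le1/2$, let $\mathcal A_\xi(\eta)$ be the event that $M\ge0$ and that, in the chart with axis $\xi$, all $x_i,y_j$ exist and lie in $B_{1+\eta}$. On this event $\xi$ is within $2\tau$ of $u_1$. Therefore
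$$\sum_{\xi\in\Xi}\mathbb P_+(\mathcal A_\xi(\eta))\le Cm^k.\tag{5}$$
Write $X=\operatorname{conv}(x_i)$ and $Y=\operatorname{conv}(y_j)$, with support functions $h_X$ and $h_Y$.

**Property 6** (A Good Chart). *With $\mathbb P_+$-probability at least $1-e^{-R}$, there is $\xi\in\Xi$ such that $\mathcal A_\xi(1/2)$ holds and*
$$\int(h_X-1)_++\int(h_Y-1)_+\le C\delta.\tag{6}$$

*Proof.* Assume (4), and apply Property 2 to $\operatorname{cone}(u_i)$. In the resulting chart, $X=L$ and $Y\subset L^\circ$. Both lie in $B_{4/3}$. Moreover $\int|h_L-1|+\int|\rho_L-1|\le C\delta$ and $h_Y\le1/\rho_L$, so (6) holds.

Moving the axis to a nearest point of $\Xi$ is equivalent to rotating all vectors by an angle of at most $\tau/m$. The maps $u\mapsto x$ and $v\mapsto y$ are $C/\tau$-Lipschitz on the preimages of $B_3$. So all coordinates, and both support functions, change by at most $C/m\le\delta$. ∎

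### 4.1 A Lower Bound

**Property 7** (Lower Bound). *With $\mathbb P_+$-probability at least $1-e^{-cR}$, we have $\operatorname{rank}_+M\ge c\sqrt{R/\log m}$.*

*Proof.* Fix $\xi\in\Xi$ and $1\le p\le m$. Consider an outcome in $\mathcal A_\xi(1/2)$ with $\operatorname{rank}_+M\le p$. The numbers $1-\langle x_i,y_j\rangle$ lie in $[0,4]$. After balancing the two factors of each rank-one term, we can write
$$1-\langle x_i,y_j\rangle=\langle a_i,b_j\rangle,\qquad a_i,b_j\in[0,2]^p.$$
The vectors $\hat x_i=(1,x_i,a_i)$ and $\hat y_j=(-1,y_j,b_j)$ have squared norms at most $8p$, and $\langle\hat x_i,\hat y_j\rangle=0$. Let $\Pi$ be the orthogonal projector onto the span of the $\hat x_i$.

By rounding entries, divide the orthogonal projectors of $\mathbb R^{d+p}$ into at most $\exp(Cp^2\log m)$ classes of diameter at most $1/(8pm)$ in operator norm. Fix a class. Let $X_0$ and $Y_0$ collect all the $x_i$ and all the $y_j$, respectively, from all outcomes that admit a projector in this class.

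Take $x\in X_0$ with projector $\Pi$ and $y\in Y_0$ with projector $\Pi'$. Since $\Pi\hat x=\hat x$ and $\Pi'\hat y=0$,
$$\langle x,y\rangle-1\le\langle\hat x,\hat y\rangle=\langle\hat x,(\Pi-\Pi')\hat y\rangle\le1/m.$$
So the deterministic set $L=(1+1/m)^{-1}\,\overline{\operatorname{conv}}\,X_0$ satisfies $X_0\subset(1+1/m)L$ and $Y_0\subset L^\circ$. By (C3) and the first claim of Property 2, the probability that all $x_i\in(1+1/m)L$ and all $y_j\in L^\circ$ is at most $e^{k+\Phi_*}$.

Sum over the classes and over the at most $C(m/\tau)^k$ axes. Properties 3 and 6 give
$$\mathbb P_+(\operatorname{rank}_+M\le p)\le e^{-R}+\exp(Cp^2\log m-cR).$$
Take $p$ to be a small multiple of $\sqrt{R/\log m}$. ∎

### 4.2 Uniform Roundness

For the upper bound, we must turn the average estimate (6) into a uniform one. We first recall a bound on points in convex position, due to Bárány [1]. For $\delta\le\eta\le1/2$, put
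$$T=R\eta^{q/2}\ge\sqrt R.$$

**Property 8** (Convex Position). *Let $Q\subset B_3\setminus B_{1/3}$ be a convex body of volume at most $A\eta^{d/2}$, and let $a\in\{1,2\}$. Put*
$$p_s=\frac{2^{ks}}{s!}\,\nu_a^{\otimes s}\{s\text{-tuples in }Q\text{ in convex position}\},\qquad p_0=1.$$
*Then $p_s\le(CT/s)^{sd/q}$ for $s\ge1$, and $\sum_sp_s\le e^{CT}$. Here $C$ may also depend on $A$.*

*Proof.* Points of $B_1$ in convex position lie on the boundary of their convex hull. By (F2) and (F4), such $s$-tuples have Lebesgue measure at most $\exp(C\varepsilon^{-q/2})(C\varepsilon)^s$. With $\varepsilon=s^{-2/q}$, this is at most $(Cs^{-2/q})^s$.

By John's theorem, $Q$ lies in an ellipsoid of volume at most $C\eta^{d/2}$. An affine change of variables and (C2) give
$$p_s\le(Cm\eta^{d/2}s^{-1-2/q})^s\le(CT/s)^{sd/q}.$$
Finally, $\sum_sp_s\le\big(\sum_s(CT)^s/s!\big)^{d/q}$. ∎

Let $\Omega$ be a maximal $\sqrt\eta$-separated subset of $\mathbb S^q$, so that $|\Omega|\le C\eta^{-q/2}$. Assign each nonzero $x$ to a point of $\Omega$ nearest to $x/|x|$. For $t\ge1$, let $N_t$ be the number of points of $\Omega$ to which some $x_i\notin B_t$ is assigned.

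**Property 9** (Energy Above a Level). *Fix $\xi\in\Xi$, $\eta\in[\delta,1/2]$ and $t\in[1,1+\eta]$. Conditionally on $\mathcal A_\xi(\eta)$, with probability at least $1-e^{-\sqrt R}$, the function $g=(h_X-t)_+$ satisfies*
$$\int\big(g^2+|\nabla g|^2\big)\le C\eta^{2+q/2}N_t.\tag{7}$$
*The same holds with the $y_j$ in place of the $x_i$.*

*Proof.* The argument uses only properties shared by $\nu_1$ and $\nu_2$, so we treat the $x_i$. Let $P$ be the set of $x_i$ outside $B_t$, and let $X_{\rm in}$ be the set of the others. Put $\zeta=(1+\eta)^k$ and
$$L=\operatorname{conv}(B_t\cup P),\qquad w_1=\nu_1(L\setminus B_t),\qquad w_2=\nu_2(B_{1/t}\setminus L^\circ).$$

**Step 1: the law of $P$.** Given $\mathcal A_\xi(\eta)$, the tuple $(x_i)\in B_{1+\eta}^m$ has density proportional to the weight $\nu_2(X^\circ\cap B_{1+\eta})^n$, with respect to $\nu_1^{\otimes m}$. The set $B_{1/t}\setminus L^\circ$ lies in $X_{\rm in}^\circ$ and is disjoint from $X^\circ$. Also $\nu_2(B_{1+\eta})\le\zeta n$. So the weight is at most
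$$\nu_2(X_{\rm in}^\circ\cap B_{1+\eta})^n\,e^{-w_2/\zeta}.$$

If the points of $P$ are replaced by arbitrary points of $B_{1/(1+\eta)}$, the weight becomes exactly $\nu_2(X_{\rm in}^\circ\cap B_{1+\eta})^n$. That ball has $\nu_1$-measure at least $m/\zeta$. Hence, for each $s\le m$, the normalizing constant is at least
$$(m/\zeta)^s\int_{B_t^{m-s}}\nu_2(X_{\rm in}^\circ\cap B_{1+\eta})^n\,d\nu_1^{\otimes(m-s)}.$$
Since $\binom ms\le m^s/s!$, every measurable family $\mathcal P$ of finite subsets of $B_{1+\eta}\setminus B_t$ satisfies
$$\mathbb P\big(P\in\mathcal P\mid\mathcal A_\xi(\eta)\big)\le\sum_{s\ge0}\frac{\zeta^s}{s!}\int\mathbf 1_{\mathcal P}\,e^{-w_2/\zeta}\,d\nu_1^{\otimes s}.\tag{8}$$

**Step 2: summing over $P$.** Let $P'$ consist of the points of $P$ that are extreme in $L$. Let $N'\le N_t$ be the number of points of $\Omega$ to which they are assigned. The set $P'$ determines $L$, and hence also
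$$D=w_2/\zeta-\zeta w_1.$$
Take $\mathcal P=\{D>A_1TN'\}$, where $A_1$ is a large constant. This family excludes $P=\emptyset$.

The points of $P\setminus P'$ lie in $L\setminus B_t$, so summing over them in (8) contributes a factor of at most $e^{\zeta w_1}$. What remains is a sum of the same form over sets $P'$ in convex position, with integrand $e^{-D}\le e^{-A_1TN'}$.

The points of $P'$ assigned to $\omega$ are in convex position in
$$\{x\in B_{1+\eta}:\langle x,\omega\rangle\ge1-\eta\},$$
a convex body of volume at most $C\eta^{d/2}$. Choose the $N'$ occupied points of $\Omega$ and split the sum according to the assignment. By Property 8, each occupied point contributes a factor of at most $e^{CT}$. Since $\log|\Omega|\le CT$, for large $A_1$ the right side of (8) is at most
$$\sum_{N'\ge1}\big(|\Omega|\,e^{CT-A_1T}\big)^{N'}\le e^{-T}\le e^{-\sqrt R}.$$

**Step 3: the energy bound.** Assume that $D\le A_1TN_t$. We have $h_L=t+g$. By (C1) and (C2),
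$$w_1=\int\big[f_1(\rho_L)-f_1(t)\big]=(\lambda+O(m\eta))\int(\rho_L-t),$$
$$w_2=\int\big[f_2(1/t)-f_2(1/h_L)\big]=(\lambda+O(m\eta))\int(h_L-t).$$
Therefore $D\ge\lambda G(L)-Cm\eta\int g$.

Now $0\le g\le\eta$, and $g$ vanishes outside $N_t$ caps of radius $3\sqrt\eta$. Hence $\int g^2\le\eta\int g\le C\eta^{2+q/2}N_t$. Also $T=m\delta^2\eta^{q/2}\le m\eta^{2+q/2}$. It follows that $G(L)\le C\eta^{2+q/2}N_t$, and Property 1 gives (7). ∎

We now apply De Giorgi's iteration [6] to the inequalities (7).

**Property 10** (Uniform Roundness). *There is a constant $A_2\ge1$ such that, with $\mathbb P_+$-probability at least $1-e^{-c\sqrt R}$, the event $\mathcal A_\xi(A_2\delta)$ holds for some $\xi\in\Xi$.*

*Proof.* Consider the values $\eta=\frac12,\frac14,\dots$ that are at least $\delta$. For each of them, consider the levels
$$t_l=1+\tfrac\eta2(1-2^{-l}),\qquad 0\le l\le\lceil\log_2m\rceil.$$
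By Property 9 and (5), outside an event of probability $Cm^k(\log m)^2e^{-\sqrt R}$, inequality (7) holds at all these levels, for rows and columns, whenever $\mathcal A_\xi(\eta)$ holds. Assume this, and take $\xi$ from Property 6. It suffices to show that $\mathcal A_\xi(\eta)$ implies $\mathcal A_\xi(\eta/2)$ when $\eta\ge A_2\delta$.

Put $g_l=(h_X-t_l)_+$ and $\gamma_l=\eta^{q/2}N_{t_l}$. A point $x_i\notin B_{t_{l+1}}$ forces $g_l\ge2^{-l-3}\eta$ on the cap of radius $(2^{-l-3}\eta)^{1/2}$ about its direction. Choose one such point for each occupied point of $\Omega$. The resulting caps have bounded overlap, so
$$\int\mathbf 1\{g_l\ge2^{-l-3}\eta\}\ge c\,2^{-lq/2}\gamma_{l+1}.\tag{9}$$
For $l=0$, (6) and (9) give $\gamma_1\le C\delta/\eta\le C/A_2$.

The Sobolev inequality on $\mathbb S^q$ holds with exponent $2+2/q$. Together with (7), it gives
$$\int g_l^{2+2/q}\le C(\eta^2\gamma_l)^{1+1/q}.$$
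Combining this with (9), we find a constant $\Lambda\ge2$, independent of $A_2$, such that
$$\gamma_{l+1}\le\Lambda^l\gamma_l^{1+1/q}\qquad(l\ge1).$$

Choose $A_2$ so large that $\gamma_1\le\Lambda^{-q-q^2}$. By induction, $\gamma_l\le\Lambda^{-ql-q^2}$. At $l=\lceil\log_2m\rceil$ we obtain $\gamma_l\le m^{-q}<\eta^{q/2}$, so $N_{t_l}=0$. Hence all $x_i$ lie in $B_{1+\eta/2}$. The same argument applies to the $y_j$. ∎

### 4.3 An Upper Bound

The following construction is that of Kwan, Sauermann and Zhao [12], restated for a pair of point sets. Put $A_0=16q+10$ and $\ell_\omega(x)=1+\eta-\langle x,\omega\rangle$. We say that $x\in B_{1+\eta}$ is *near* $\omega\in\Omega$ if $\ell_\omega(x)\le A_0\eta$.

**Property 11** (Factorization of a Round Configuration). *Let $0<\eta\le1/2$, and let finitely many points $x_i,y_j\in B_{1+\eta}$ satisfy $\langle x_i,y_j\rangle\le1$. If at most $s$ of the $x_i$ are near each $\omega\in\Omega$, then the matrix $(1-\langle x_i,y_j\rangle)$ has nonnegative rank at most $C(s+\eta^{-q/2})$.*

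*Proof.* A point $y_j$ inside $B_{1/(1+\eta)}$ is a convex combination of two boundary points of that ball, and these also give nonnegative columns. We may therefore assume that all $|y_j|\ge1/(1+\eta)$. Then a point $y_j$ assigned to $\omega$ lies in the box
$$H_\omega=\{(1+\alpha)\omega+z:\ |\alpha|\le2\eta,\ z\perp\omega,\ \|z\|_\infty\le2\sqrt\eta\},$$
where the norm refers to a fixed orthonormal basis of $\omega^\perp$.

Let $x\in B_{1+\eta}$ and $\ell=\ell_\omega(x)$. The component of $x$ orthogonal to $\omega$ has length at most $2\sqrt\ell$. So for $y\in H_\omega$,
$$|1-\langle x,y\rangle-\ell|\le5\eta+4\sqrt{q\eta\ell}\le\tfrac12(\ell+A_0\eta).$$
On $H_\omega$, the function $y\mapsto1-\langle x,y\rangle$ is therefore

1. nonnegative, if $x$ is not near $\omega$;
2. at most $2A_0\eta$, if $x$ is near $\omega$;
3. at least $2A_0\eta$, if $\ell_\omega(x)>5A_0\eta$.

The cap $\{x\in B_{1+\eta}:\ell_\omega(x)\le5A_0\eta\}$ lies within $C\sqrt\eta$ of $\omega$. So we can color $\Omega$ with a bounded number of colors in such a way that caps of the same color are disjoint. It suffices to factor the columns assigned to one color.

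For each $\omega$ of this color, list the points near it as $x_{\omega,1},x_{\omega,2},\dots$. For $l\le s$, define a nonnegative row vector $z_l$ as follows. If $y_j$ is assigned to $\omega$, set $z_l(j)=1-\langle x_{\omega,l},y_j\rangle$, or $z_l(j)=0$ if $x_{\omega,l}$ does not exist. Each $x_i$ is near at most one $\omega$ of this color. If $x_i=x_{\omega,l}$, subtract $z_l$ from row $i$.

We claim that, on the columns assigned to any $\omega'$ of this color, each resulting row is given by an affine function of $y_j$ that is nonnegative on $H_{\omega'}$. For an unchanged row, this is item 1. For the row of $x_{\omega,l}$, the function is zero if $\omega'=\omega$, and it is nonnegative by items 2 and 3 otherwise.

Such a function is a nonnegative combination of the $2k$ affine functions that define the box. Hence all rows lie in the cone generated by $s+2k|\Omega|$ nonnegative vectors. ∎

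**Property 12** (Nonnegative Rank). *With $\mathbb P_+$-probability at least $1-e^{-c\sqrt R}$,*
$$c\,\frac{m^{1/2-1/d}}{\sqrt{\log m}}\le\operatorname{rank}_+M\le C\,m^{1/2-1/d}.$$

*Proof.* The lower bound is Property 7. For the upper bound, take $\eta=A_2\delta$. Then $T\asymp\eta^{-q/2}\asymp\sqrt R$.

Condition on $\mathcal A_\xi(\eta)$ and on the $y_j$. The $x_i$ are then independent, with law proportional to $\nu_1$ on $Y^\circ\cap B_{1+\eta}$. This set contains $B_{1/2}$, so by (C3) the law is at most $2^k\nu_1/m$.

The points of $B_{1+\eta}$ near a given $\omega$ form a convex body in $B_3\setminus B_{1/3}$ of volume at most $C\eta^{d/2}$. By Property 8, the probability that it contains at least $s$ vertices of $X$ is at most $(CT/s)^{sd/q}$. This is at most $e^{-\sqrt R}$ for a suitable $s\le C\sqrt R$.

Sum over $\omega\in\Omega$, and over $\xi$ using (5). By Property 10, with the required probability there is a chart in which $\mathcal A_\xi(\eta)$ holds and at most $C\sqrt R$ vertices of $X$ are near each $\omega$. Apply Property 11 to the vertices of $X$ and all the $y_j$. The remaining rows of $(1-\langle x_i,y_j\rangle)$ are convex combinations of the vertex rows, so they do not increase the nonnegative rank. ∎

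## 5 Conclusion

For a Gaussian matrix of fixed rank $d\ge3$ conditioned to be nonnegative, both sides of the minimal co-separable core have order $\min(m,n)^{1-2/d}$. The nonnegative rank is $\min(m,n)^{1/2-1/d+o(1)}$. In this model, low rank and nonnegativity alone produce a sublinear and roughly square core, while a core of bounded size is very unlikely.

Two points remain open. We have not removed the factor $\sqrt{\log m}$ between the bounds on the nonnegative rank. We have also shown only that $r_1/r_2$ is bounded above and below. The symmetry between rows and columns in (C1) suggests that this ratio tends to one.
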